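# Sharp Sampling Bounds for Dense Constraint Satisfaction and Their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the optimum of a dense constraint satisfaction problem (CSP) can be read from the subproblem induced on $k$ random variables. For fixed arity and alphabet, the square root of the normalized minimum cost is preserved up to $O(k^{-1/2})$, and this order is optimal.

The proof treats the sample as the training half of a transductive problem. A best-response argument bounds the change in the optimum by a test–train process. We control the deviations of this process by Yang's two-parameter entropy argument for the swap walk, and its localized mean by an information estimate that loses no logarithm of $k$.

There are two applications. First, the vertex sample complexity of estimating dense MAX-CUT within $\varepsilon n^2$ is $\Theta(\varepsilon^{-2})$, where the earlier upper bound was $O(\varepsilon^{-4})$. The same upper bound holds for every CSP of fixed arity and alphabet. Second, $q$-colorability, and satisfiability of fixed arity over $q$ labels, can be tested with $O(\varepsilon^{-1}\log^2q)$ variables. This removes all factors of $\log(1/\varepsilon)$ from earlier bounds and improves their dependence on $q$ exponentially.

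## 1 Introduction

We consider the problem of estimating the optimum of a large CSP from a small random subproblem. It goes back to Goldreich, Goldwasser and Ron [2] and is basic to property testing and graph limits. Let $V$ be the set of variables, $S$ a uniform $k$-subset, and $\mathrm{val}$ the normalized minimum cost. An optimal assignment on $S$ can overfit, so $\mathrm{val}(S)$ tends to lie below $\mathrm{val}(V)$. The question is whether this bias can exceed the ordinary sampling error of a proportion.

For fixed arity and alphabet, the results of Alon, Fernandez de la Vega, Kannan and Karpinski [3], Rudelson and Vershynin [4], and Mathieu and Schudy [5] give, with constant probability,

$$|\mathrm{val}(S)-\mathrm{val}(V)|=O(k^{-1/4}).\tag{1.1}$$

The corresponding lower bound has order $k^{-1/2}$. The sample complexity was therefore left between $\varepsilon^{-2}$ and $\varepsilon^{-4}$, even for MAX-CUT.

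A separate line of work treats satisfiable samples. Following Alon and Krivelevich [6] and Sohler [7], Blais and Seth [8, 9] proved that, for fixed arity and $q$ labels, with constant probability,

$$\mathrm{val}(S)=0\quad\Longrightarrow\quad \mathrm{val}(V)=\widetilde O(q/k).\tag{1.2}$$

This is faster than (1.1), but it carries logarithmic factors and is linear in $q$. It also gives no information once the sample violates a constraint.

Our main result contains the sharp form of both rates. For fixed arity and alphabet and every $x>0$, with probability at least $1-2e^{-x}$,

$$|\mathrm{val}(S)-\mathrm{val}(V)|=O\left(\sqrt{\frac{\mathrm{val}(V)(1+x)}{k}}+\frac{1+x}{k}\right).\tag{1.3}$$

Theorem 4.4 gives the full statement, including a version polylogarithmic in $q$. Proposition 5.3 gives the matching lower bound.

Our starting point is Yang's analysis of transductive learning [1]. In that setting, a function class may depend on the pooled training and test points. Yang controls the random variance of the test–train supremum by writing it as a derivative in a second parameter of a logarithmic moment generating function. Both features suit CSPs, where the loss of a variable is determined by the other sampled variables and its variance is unknown in advance. Appendix C discusses the other ideas we use.

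### 1.1 Notations

The letter $C$ denotes an absolute constant that may change between occurrences, and $\widetilde O$ hides logarithmic factors. We put $[q]=\{1,\dots,q\}$, $z_+=\max\{z,0\}$ and $L=\log(2q)$. Shannon entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats, and $\mathrm{Ent}(F)=\mathbb EF\log F-\mathbb EF\log\mathbb EF$. A Rademacher vector has independent uniform $\pm1$ coordinates. The average of a function $h$ over a set $S$ is $\mathcal L_S(h)$.

## 2 Problem Setup of CSP Sampling

Fix an arity $r\ge2$ and an alphabet size $q\ge2$. An instance is a finite set $V$ together with a cost function

$$c:(V\times[q])^r\to[0,1].$$

We assume that $c$ is symmetric in its $r$ arguments and vanishes whenever two arguments involve the same variable. For nonempty $S\subseteq V$, define

$$\mathrm{val}(S)=\min_{\chi:S\to[q]}\frac1{|S|^r}\sum_{v_1,\dots,v_r\in S}c\big((v_1,\chi(v_1)),\dots,(v_r,\chi(v_r))\big).$$

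For example, let $r=2$ and let $c$ indicate a monochromatic edge of a graph. Then $\mathrm{val}(V)|V|^2/2$ is the number of edges that must be deleted to make the graph $q$-colorable.

Most of the argument compares a fixed set $T\subseteq V$ with a uniform subset $S\subset T$, where

$$|S|=k,\qquad |T|=n,\qquad 2\le k<n\le2k.\tag{2.1}$$

In transductive terms, $T$ is the full sample, $S$ is the training set, and $T\setminus S$ is the test set.

## 3 Summary of Main Results

### 3.1 Basic Definitions

**Definition 3.1 (Test–train process).** For $h:T\to[0,1]$, put

$$\Delta_S(h)=k\big(\mathcal L_T(h)-\mathcal L_S(h)\big),\qquad \Sigma(h)=\sum_{v\in T}h(v).$$

For a nonempty finite class $\mathcal H$ of such functions and $\gamma>0$, put

$$G_\gamma(S)=\max_{h\in\mathcal H}\{\Delta_S(h)-\gamma\Sigma(h)\}.$$

**Definition 3.2 (Response class).** Let $\pi$ be a probability measure on a finite set $\mathcal J$. Let $c_{va}:\mathcal J\to[0,1]$ be given for $v\in T$ and $a\in[q]$. For a probability measure $w$ on $\mathcal J$, put

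$$y_{va}(w)=\sum_jw(j)c_{va}(j),\qquad \phi_w(v)=\min_{a\in[q]}y_{va}(w).$$

For $D\ge1$, a *$(q,D)$-response class* is a finite set of functions $\phi_w$ with $w\le e^D\pi$, one of which is the zero function.

Thus $\phi_w(v)$ is the cost of the best label for $v$ against neighbors drawn from $w$.

### 3.2 Main Results

Theorem 4.1 bounds the upper tail of the test–train process, and Theorem 4.2 bounds its mean on response classes. Lemma 4.3 connects this process to CSPs, and Theorem 4.4 combines the three. Table 1 compares the consequences with the best earlier bounds known to us.

**Table 1.** Number of sampled variables sufficient for constant success probability.

| Task | Earlier bound | This paper |
|---|---|---|
| MAX-CUT and CSP value within $\varepsilon$, fixed $q,r$ | $O(\varepsilon^{-4})$ [4, 5] | $O(\varepsilon^{-2})$ |
| Bipartiteness | $\widetilde O(\varepsilon^{-1})$ [6, 7] | $O(\varepsilon^{-1})$ |
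| $q$-colorability | $\widetilde O(q\varepsilon^{-1})$ [8] | $O(\varepsilon^{-1}\log^2q)$ |
| Satisfiability | $\widetilde O(qr^3\varepsilon^{-1})$ [9] | $O(r^3\varepsilon^{-1}\log^2r\log^2q)$ |
| Tolerant bipartiteness, $\varepsilon$ versus $K\varepsilon$ | $\widetilde O(\varepsilon^{-2})$, fixed $K>2$ [10] | $O(\varepsilon^{-1})$, fixed $K>1$ |

The dependence on $\varepsilon$ in the last column is optimal.

## 4 Sampling Bounds for Generic CSPs

### 4.1 Concentration Inequality for the Test–Train Process

**Theorem 4.1.** Assume (2.1), and let $\mathcal H\subset[0,1]^T$ be a nonempty finite class fixed before $S$ is drawn. For all $\gamma,x>0$, with probability at least $1-e^{-x}$,

$$G_{2\gamma}(S)\le\mathbb EG_\gamma(S)+x/\gamma.$$

**Proof roadmap.** We adapt the closure argument of [1] to

$$\Psi(\lambda,\mu)=\log\mathbb E\exp\max_h\{\lambda\Delta_S(h)-\mu\Sigma(h)\}.$$

The swap variance is controlled by $\Sigma$ at the maximizer, whose tilted mean is $-\partial_\mu\Psi$. The entropy inequality becomes

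$$\lambda\partial_\lambda\Psi+(\mu+\lambda^2)\partial_\mu\Psi-\Psi\le0.$$

Appendix B.1 integrates it along the characteristic $\mu=\gamma\lambda+\lambda^2$. Since the second parameter sits inside the maximum, no peeling is needed.

### 4.2 Local Complexity of Response Classes

**Theorem 4.2.** Assume (2.1). For every $(q,D)$-response class and $0<\gamma\le1$,

$$\mathbb EG_\gamma(S)\le\frac{CD}{\gamma}\min\big\{qL^4,\ L\log^2(2/\gamma)\big\}.$$

**Proof roadmap.** A block of $t$ draws from $w$ resolves the values of $\phi_w$ above $1/t$. It may carry $tD$ nats of information, and paying this at every scale would lose a logarithm. Appendix B.2 pays only for the information shared by two blocks, which telescopes across scales.

Chaining then gives the second bound. For the first, the blocks are used only to find candidate labels for each variable. A contraction inequality replaces the minimum over these labels by a linear process.

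### 4.3 Sharp Sampling Bound

**Lemma 4.3 (Best-response extension).** Assume (2.1) and fix $\theta\in(0,1]$. There is a $(q,rL)$-response class $\mathcal H$ on $T$ such that every $k$-subset $S\subset T$ satisfies

$$\theta^r\,\mathrm{val}(T)-\mathrm{val}(S)\le r\max_{h\in\mathcal H}\{\theta\mathcal L_T(h)-\mathcal L_S(h)\}.$$

For $0<\eta\le1$, define

$$\kappa(\eta)=r\min\big\{qL^5,\ L^2\log^2(2r/\eta)\big\}.$$

**Theorem 4.4 (Generic sampling bound).** Let $S$ be a uniform $k$-subset of $V$, where $r\le k\le|V|$. For $x>0$ and $0<\eta\le1$, each of the following holds with probability at least $1-e^{-x}$:

$$\mathrm{val}(S)\ge(1-\eta)\,\mathrm{val}(V)-\frac{Cr^2(\kappa(\eta)+x)}{\eta k},\tag{4.1}$$

$$\sqrt{\mathrm{val}(S)}\le\sqrt{\mathrm{val}(V)}+\sqrt{2rx/k}.\tag{4.2}$$

Moreover, with probability at least $1-2e^{-x}$,

$$\left|\sqrt{\mathrm{val}(S)}-\sqrt{\mathrm{val}(V)}\right|\le Cr\sqrt{\frac{rqL^5+x}{k}}.\tag{4.3}$$

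**Proof roadmap.** Lemma 4.3, proved in Appendix B.3, labels $T$ by best responses to a mixture of the sample optimum and the new labeling itself. The mixture weights make all cross terms cancel. The resulting class depends on $T$ but not on the split, so Theorems 4.1 and 4.2 apply. Appendix B.4 doubles the sample repeatedly and sums the errors.

## 5 Applications

Throughout this section, $0<\varepsilon,\delta\le1/2$. The proofs are in Appendix B.5.

### 5.1 Estimating MAX-CUT, CSP Values and the Cut Norm

**Corollary 5.1.**

(a) If $k\ge Cr^2\varepsilon^{-2}(\kappa(\varepsilon)+\log(1/\delta))$, then $|\mathrm{val}(S)-\mathrm{val}(V)|\le\varepsilon$ with probability at least $1-\delta$.

(b) For every graph $G$ on $V$ and $k\ge C\varepsilon^{-2}\log(1/\delta)$, with probability at least $1-\delta$,

$$\left|\frac{\mathrm{maxcut}(G[S])}{k^2}-\frac{\mathrm{maxcut}(G)}{|V|^2}\right|\le\varepsilon.$$

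(c) Let $W:[0,1]^2\to[-1,1]$ be symmetric and measurable, with cut norm $\|W\|_\square=\sup_{A,B}|\int_{A\times B}W|$. Let $W_k$ be the step function of the zero-diagonal matrix $(W(X_i,X_j))_{i,j\le k}$, where the $X_i$ are independent and uniform. For $k$ as in (b), $\big|\|W_k\|_\square-\|W\|_\square\big|\le\varepsilon$ with probability at least $1-\delta$.

Part (c) improves the error in the cut-norm sampling lemma of [12] from $O(k^{-1/4})$ to $O(k^{-1/2})$.

### 5.2 Testing Colorability and Satisfiability

**Corollary 5.2.**

(a) Suppose that $\mathrm{val}(V)\ge\varepsilon$ and

$$k\ge Cr^2\varepsilon^{-1}\big(r\log^2r\log^2q+\log(1/\delta)\big).$$

Then $\mathrm{val}(S)\ge\varepsilon/4$ with probability at least $1-\delta$.

(b) For fixed $q,r$ and $0\le\varepsilon_1<\varepsilon_2\le1$, a sample of size

$$O\big((\sqrt{\varepsilon_2}-\sqrt{\varepsilon_1})^{-2}\log(1/\delta)\big)$$

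distinguishes $\mathrm{val}(V)\le\varepsilon_1$ from $\mathrm{val}(V)\ge\varepsilon_2$ with probability at least $1-\delta$.

By (a), accepting exactly when the sample is satisfiable gives a one-sided tester. For bipartiteness, it makes $O(\varepsilon^{-2})$ nonadaptive edge queries. This matches the $\Omega(\varepsilon^{-2})$ nonadaptive lower bound of Bogdanov and Trevisan [11].

**Proposition 5.3 (Optimality).** Consider graph 2-colorability, and let $0\le\varepsilon_1<\varepsilon_2\le1/8$. Suppose a test sees only the unlabeled graph $G[S]$ and, for all large graphs, distinguishes the two cases in Corollary 5.2(b) with probability at least $2/3$. Then

$$k\ge\tfrac1{81}(\sqrt{\varepsilon_2}-\sqrt{\varepsilon_1})^{-2}.$$

Estimating $\mathrm{maxcut}(G)/|V|^2$ within $\varepsilon$ from $G[S]$ likewise requires $k=\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$.

## 6 Conclusion

For fixed arity and alphabet, the optimum of a dense CSP can be estimated from $k$ random variables at the same rate as a proportion from $k$ random observations. This gives the optimal dependence on $\varepsilon$ for estimation, testing and tolerant testing.

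## Appendix A. Mathematical Tools

**Lemma A.1 (Swap-walk entropy inequality).** Let $S$ be a uniform $k$-subset of $T$, with $1\le k<|T|$. Every real function $f$ of $S$ satisfies

$$\mathrm{Ent}(e^f)\le\frac1k\,\mathbb E\Big[e^{f(S)}\sum_{v\in S,\ v'\in T\setminus S}\big(f(S)-f(S-v+v')\big)_+^2\Big].$$

This follows from [13, Theorem 1]. The displayed form is [1, Theorem C.1 and Lemma C.2] applied to $T\setminus S$.

**Lemma A.2 (Chernoff bounds).** Let $N$ be a sum of independent $[0,1]$-valued variables, with $\mathbb EN=\mu$. Then $\Pr[N\ge b]\le(e\mu/b)^b$ for $b>\mu$, and

$$\Pr\big[\pm(\sqrt N-\sqrt\mu)\ge z\big]\le e^{-z^2}$$

for $z>0$ and each sign. The upper tails use only $\mathbb Ee^{\lambda N}\le\exp(\mu(e^\lambda-1))$ for $\lambda\ge0$.

**Lemma A.3 (Information bound).** Let $\sigma$ be a Rademacher vector and let the vector $X$ be a function of a finite-valued variable $B$. For $\lambda>0$,

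$$\mathbb E\langle\sigma,X\rangle\le\frac{\mathsf I(\sigma;B)}\lambda+\frac\lambda2\mathbb E\|X\|_2^2.$$

This is the Donsker–Varadhan inequality for $\lambda\langle\sigma,X\rangle-\lambda^2\|X\|_2^2/2$, with the product of the marginal laws as reference.

**Lemma A.4 (Strong functional representation [14, Theorem 1]).** Every finite-valued pair $(w,B)$ can be realized as $B=f(w,\omega)$, where $\omega$ is independent of $w$ and

$$\mathsf H(B\mid\omega)\le3(\mathsf I(w;B)+1).$$

The cited bound, in bits, is $I+\log_2(I+1)+4$. Identifying $\omega$ with the map $f(\cdot,\omega)$ makes it finite-valued.

**Lemma A.5 (Contraction for couplings).** Let $w$ range over a finite set. Suppose that real numbers $\phi_w(v)$ and Euclidean vectors $Y_v(w)$ satisfy

$$|\phi_w(v)-\phi_{w'}(v)|\le K\|Y_v(w)-Y_v(w')\|_2\qquad\text{for all }v,w,w'.$$

Given a coupling of a random $w$ with a Rademacher vector $\sigma$, there is a coupling of the same law of $w$ with a Rademacher vector $\xi=(\xi_v)_{v\in T}$ such that

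$$\mathbb E\langle\sigma,\phi_w\rangle\le\sqrt2K\,\mathbb E\sum_v\langle\xi_v,Y_v(w)\rangle.$$

*Proof.* We first repeat Maurer's argument [15]. For any function $F$, Khintchine's inequality gives

$$\begin{aligned}
\mathbb E\max_w\{F(w)+\sigma_v\phi_w(v)\}
&=\tfrac12\max_{w,w'}\{F(w)+F(w')+\phi_w(v)-\phi_{w'}(v)\}\\
&\le\tfrac12\mathbb E\max_{w,w'}\{F(w)+F(w')+\sqrt2K|\langle\xi_v,Y_v(w)-Y_v(w')\rangle|\}\\
&=\mathbb E\max_w\{F(w)+\sqrt2K\langle\xi_v,Y_v(w)\rangle\}.
\end{aligned}$$

The last step uses the symmetry between $w$ and $w'$ and the symmetry of $\xi_v$. Applying this successively to all $v$ yields

$$\mathbb E\langle\sigma,\phi_w\rangle\le\mathbb E\max_{w'}\Big\{F(w')+\sqrt2K\sum_v\langle\xi_v,Y_v(w')\rangle\Big\}-\mathbb EF(w).$$

By finite Kantorovich duality, the infimum of the right side over $F$ equals the maximum of $\sqrt2K\,\mathbb E\sum_v\langle\xi_v,Y_v(w)\rangle$ over couplings. ∎

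## Appendix B. Detailed Proofs

### B.1 Proof of Theorem 4.1

For $\lambda>0$, put $f=\lambda G_{\gamma+\lambda}$ and let $h_S$ attain the maximum at $S$. Using the same function after a swap gives

$$f(S)-f(S-v+v')\le\lambda\big(h_S(v')-h_S(v)\big)\le\lambda h_S(v').$$

Since $h_S^2\le h_S$, Lemma A.1 implies

$$\mathrm{Ent}(e^f)\le\lambda^2\,\mathbb E[e^f\Sigma(h_S)].$$

For every $S$, the map $\lambda\mapsto G_{\gamma+\lambda}(S)$ is continuous and piecewise linear. Away from finitely many points, its derivative is $-\Sigma(h_S)$. At all other $\lambda$,

$$\frac{d}{d\lambda}\left(\frac1\lambda\log\mathbb Ee^{f}\right)=\frac{\mathrm{Ent}(e^f)}{\lambda^2\mathbb Ee^f}-\frac{\mathbb E[e^f\Sigma(h_S)]}{\mathbb Ee^f}\le0.$$

The expression in parentheses tends to $\mathbb EG_\gamma$ as $\lambda\downarrow0$. At $\lambda=\gamma$ we obtain $\log\mathbb Ee^{\gamma G_{2\gamma}}\le\gamma\mathbb EG_\gamma$. Markov's inequality finishes the proof. ∎

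### B.2 Proof of Theorem 4.2

*Proof outline.* Step 1 passes to independent signs. Steps 2 and 3 construct estimates of $\phi_w$ that carry little information. Step 4 proves the bound polylogarithmic in $q$, and Steps 5–7 prove the other bound.

*Step 1. Pass to independent signs.* Let $\sigma$ be a Rademacher vector on $T$, and put $P=\{v:\sigma_v=1\}$ and $u=n-k\le n/2$. Add or remove uniformly chosen elements of $P$ until its size is $u$, and let $S$ be the complement of the result. Then $S$ is uniform.

By symmetry and $\mathbb E\sigma_v=0$, there is a constant $b$ with

$$\mathbb E[\sigma_v\mid S]=b\,(k/n-\mathbf 1_S(v)).$$

Averaging over $v\notin S$ gives

$$\frac{bk}n=1-2\,\mathbb E(1-|P|/u)_+\ge1-2\,\mathbb E(1-2|P|/n)_+\ge1-n^{-1/2}\ge\frac13.$$

In particular, $b\ge1/3$. The class contains zero, so a maximizer in $G_\gamma$ has $\Delta_S(h)\ge0$. Jensen's inequality now gives

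$$\mathbb EG_\gamma\le\mathbb E\max_h\{3\langle\sigma,h\rangle-\gamma\Sigma(h)\}.$$

Choose $w=w(\sigma)$ so that $\phi_w$ attains this maximum, and put $\bar\Sigma=\mathbb E\Sigma(\phi_w)$. We will prove

$$\mathbb E\langle\sigma,\phi_w\rangle\le C\tau\bar\Sigma+\frac{CLD\log^2(2/\tau)}{\tau}\qquad(0<\tau\le1),\tag{B.1}$$

$$\mathbb E\langle\sigma,\phi_w\rangle\le C\sqrt{qL^4D\bar\Sigma}.\tag{B.2}$$

The theorem follows by taking $\tau$ to be a small constant multiple of $\gamma$ in (B.1), and by applying the arithmetic–geometric mean inequality to (B.2).

*Step 2. Construct blocks with summable information.* A *level* is a number $t\in\{1,2,4,\dots\}$. Given $\sigma$, let $B_t$ and $B'_t$ be independent blocks, each consisting of $t$ independent draws from $w$.

Given $B_t$, use fresh randomness to draw $\tilde B_t$ from the conditional law of $B'_t$ given $B_t$ alone. Then $\sigma\to w\to B_t\to\tilde B_t$ is a Markov chain, and

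$$(B_t,\tilde B_t)\text{ has the same law as }(B_t,B'_t).\tag{B.3}$$

We carry out these draws independently across levels, given $\sigma$.

Put $I_t=\mathsf I(w;B_t)$ and $R_t=\mathsf I(B_t;B'_t)$. Conditional independence gives

$$I_{2t}=\mathsf H(B_t,B'_t)-2\mathsf H(B_t\mid w)=2I_t-R_t.$$

Also $I_1\le\mathbb E\,\mathrm{KL}(w\|\pi)\le D$. By data processing and telescoping,

$$\mathsf I(\sigma;\tilde B_t)=\mathsf I(w;\tilde B_t)\le R_t,\qquad
\sum_t\frac{R_t}t=2\sum_t\Big(\frac{I_t}t-\frac{I_{2t}}{2t}\Big)\le2D.\tag{B.4}$$

*Step 3. Estimate their accuracy.* Fix $v$, and write $y_a=y_{va}(w)$ and $\phi=\phi_w(v)$. Let $N_{t,a}$ and $\tilde N_{t,a}$ be the sums of $c_{va}$ over $B_t$ and $\tilde B_t$. Let $M_t$ and $\tilde M_t$ be their respective minima over $a$. Define

$$\alpha_t=\max_a\big|\sqrt{N_{t,a}}-\sqrt{ty_a}\big|,\qquad p(s)=\mathbb E\min\{1,s\phi\}^2.$$

Lemma A.2 gives, for $b\ge4$,

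$$\mathbb E[\alpha_t^{16}\mid w]\le CL^8,\qquad
\Pr\big[\max\{t\phi,M_t\}\ge b\mid w\big]\le\min\{1,et\phi/b\}^4.\tag{B.5}$$

The first bound uses a union bound over labels, and the second uses a label attaining $\phi$. Splitting a geometric sum at $t\phi=b$ also gives, for every $b>0$,

$$\sum_t\frac bt\,p(t/b)\le4\,\mathbb E\phi.\tag{B.6}$$

*Step 4. Prove (B.1).* Put $\Lambda=4L$ and $\psi(z)=\min\{(z-1)_+,1\}$. The intervals $(\Lambda/t,2\Lambda/t]$ partition $(0,2\Lambda]$, so

$$\phi=\sum_t\frac\Lambda tU_t,\qquad U_t=\psi(t\phi/\Lambda).$$

For $m\ge0$, define

$$U_{t,m}=\psi\Big(\frac{M_{2^mt}}{2^m\Lambda}\Big),\qquad
\tilde U_{t,m}=\psi\Big(\frac{\tilde M_{2^mt}}{2^m\Lambda}\Big),$$

and put $\tilde U_{t,-1}=0$.

The map $z\mapsto\psi(z^2/b)$ is $3b^{-1/2}$-Lipschitz and vanishes for $z^2\le b$. Take $b=2^m\Lambda$ and apply conditional Cauchy–Schwarz and (B.5) at level $2^mt$. For $i=1,2$, this gives

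$$\mathbb E|U_t-U_{t,m}|^i\le C2^{-mi/2}p(t/\Lambda).$$

By (B.3), $U_{t,m}-\tilde U_{t,m}$ has the law of the difference of two conditionally independent copies of $U_{t,m}$. Hence

$$\mathbb E|U_t-\tilde U_{t,m}|^i\le C2^{-mi/2}p(t/\Lambda).\tag{B.7}$$

This also holds for $m=-1$, because $U_t\le\mathbf 1\{t\phi\ge\Lambda\}$.

Now regard these quantities as vectors indexed by $v$, and write $p_v$ for $p$. Put $\ell=1+\lceil2\log_2(1/\tau)\rceil$.

The increment $\tilde U_{t,m}-\tilde U_{t,m-1}$ depends on at most two blocks, which are independent given $\sigma$. Their joint information about $\sigma$ is therefore at most $R_{2^mt}+R_{2^{m-1}t}$, where $R_{1/2}=0$. Lemma A.3 with $\lambda=2^m\tau/\ell$ gives

$$\mathbb E\langle\sigma,\tilde U_{t,m}-\tilde U_{t,m-1}\rangle\le\frac{\ell(R_{2^mt}+R_{2^{m-1}t})}{2^m\tau}+\frac{C\tau}\ell\sum_vp_v(t/\Lambda).$$

Multiply by $\Lambda/t$ and sum over $t$ and $0\le m<\ell$. By (B.4) and (B.6), the total is at most $3\Lambda D\ell^2/\tau+C\tau\bar\Sigma$. By (B.6) and (B.7), the remainder satisfies

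$$\sum_t\frac\Lambda t\,\mathbb E\|U_t-\tilde U_{t,\ell-1}\|_1\le C\tau\bar\Sigma.$$

This proves (B.1).

*Step 5. Select candidate labels.* The variable $w$ takes finitely many values. Choose a level $t_*\ge\max\{n,8\}$ such that $t_*\phi_w(v)\ge8$ whenever $\phi_w(v)>0$, and discard all higher levels. At the last two levels, replace $\tilde B_t$ by $w$ itself and set $N_{t,a}=\tilde N_{t,a}=ty_a$.

Fix $v$ again. Call level $t$ *active* if $\tilde M_t\ge4$, and put

$$\beta_t=\max_a\Big|\sqrt{N_{t,a}}-\sqrt{\tilde N_{t,a}}\Big|\cdot\mathbf 1\{\max(M_t,\tilde M_t)\ge4\}.$$

Use (B.3) to replace $\tilde B_t$ by $B'_t$, then condition on $w$ and apply (B.5) and Cauchy–Schwarz. This gives

$$\Pr[t\text{ is active}]\le p(t),\qquad \mathbb E\beta_t^8\le CL^4p(t).\tag{B.8}$$

At the last two levels these bounds are immediate, and $\alpha_t=\beta_t=0$. The triangle inequality gives

$$\begin{aligned}
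t\text{ active}&\implies\max_a\Big|\sqrt{\tilde N_{t,a}}-\sqrt{ty_a}\Big|\le\alpha_t+\beta_t,\\
t\text{ inactive}&\implies\sqrt{t\phi}\le2+\alpha_t+\beta_t.
\end{aligned}\tag{B.9}$$

For the second line, consider $M_t<4$ and $M_t\ge4$ separately.

If both $t$ and $t/2$ are active, define the nonempty set

$$A_t=\Big\{a:\sqrt{\tilde N_{t,a}}\le\tilde M_t^{1/2}+\tilde M_t^{1/4}\Big\}.$$

Otherwise put $A_t=\emptyset$. In particular, $A_t=\emptyset$ for $t\le4$. The last set $A_{t_*}$ is empty if $\phi=0$, and contains a label attaining $\phi$ otherwise.

Call $t\ge8$ a *reset* unless $A_t=A_{t/2}=\emptyset$ or $\emptyset\ne A_t\subseteq A_{t/2}$. We claim that

$$\mathbb E\sum_{\text{resets }t}\ \sum_{a\in A_t\cup A_{t/2}}(y_a+ty_a^2)\le CqL^4\,\mathbb E\phi.\tag{B.10}$$

Fix $t\ge8$, and put

$$z=\sqrt{t\phi},\qquad \zeta=1+\sum_{s\in\{t,t/2,t/4\}}(\alpha_s+\beta_s).$$

For $s\in\{t,t/2\}$ and $a\in A_s$, (B.9) implies

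$$\sqrt{sy_a}-\sqrt{s\phi}\le2\zeta+\sqrt{z+\zeta}.\tag{B.11}$$

Suppose that $z\ge10^4\zeta^2$. Then all three levels are active by (B.9), and the right side of (B.11) is at most $1.03\sqrt z$. Every $a\in A_t$ therefore satisfies

$$\sqrt{\tilde N_{t/2,a}}-\tilde M_{t/2}^{1/2}\le\frac{1.03\sqrt z}{\sqrt2}+2\zeta\le0.75\sqrt z\le\sqrt{z/\sqrt2-\zeta}\le\tilde M_{t/2}^{1/4}.$$

Thus $\emptyset\ne A_t\subseteq A_{t/2}$, and $t$ is not a reset.

At a reset we consequently have $z<10^4\zeta^2$. By (B.11), $ty_a\le C\zeta^4$ on $A_t\cup A_{t/2}$. The inner sum in (B.10) is then at most $Cq\zeta^8/t$.

A reset also requires at least two of the three levels to be active. So for each of these levels $s$, some other level $s'$ among them is active. Given $w$, the activity of $s'$ is independent of $\alpha_s$. By (B.5), (B.8) and the monotonicity of $p$,

$$\mathbb E\big[\alpha_s^8\,\mathbf 1\{t\text{ is a reset}\}\big]\le CL^4p(t).$$

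The other terms of $\zeta$ are covered directly by (B.8). Hence $\mathbb E[\zeta^8\mathbf 1\{t\text{ is a reset}\}]\le CL^4p(t)$. Summing with (B.6) proves (B.10).

*Step 6. Replace the minimum by a linear process.* Inequality (B.10) depends only on the joint law of $w$ and the $\tilde B_t$. These blocks are independent given $w$. Applying Lemma A.4 with independent seeds, we may realize all of them as functions of $(w,\omega)$, with $\omega$ independent of $w$.

At the last two levels, use $\mathsf H(w)\le n\le t_*$. Together with (B.4), this gives

$$\sum_t\frac{\mathsf H(\tilde B_t\mid\omega)}t\le CD.\tag{B.12}$$

Fix $\omega$. For each $v$ and $w$, list the triples $(t,A_{t/2},A_t)$ at the resets, in increasing order of $t$. To each nonempty initial segment $\mathfrak s$ of this list, ending at level $t$, attach the group of indices

$$e=(v,\mathfrak s,a),\qquad a\in A_{t/2}\cup A_t.$$

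Let $Y_v(w)$ have coordinate $y_e=y_{va}(w)$ at each attached index, and zero at all other possible indices. We claim that

$$|\phi_w(v)-\phi_{w'}(v)|\le\sqrt3\,\|Y_v(w)-Y_v(w')\|_2.\tag{B.13}$$

Take the longest common initial segment of the two lists. Let $A$ be the last set of its last triple, with $A=\emptyset$ if the segment is empty. Put $g(w)=\min_{a\in A}y_{va}(w)$, interpreted as zero for empty $A$. Then $|g(w)-g(w')|$ is at most the norm of $Y_v(w)-Y_v(w')$ on the last common group.

We compare $g(w)$ with $\phi_w(v)$ in three cases.

- **The list of $w$ ends there.** Either $A=A_{t_*}=\emptyset$ or $\emptyset\ne A_{t_*}\subseteq A$. In both cases $g(w)=\phi_w(v)$.
- **Its next reset is $t$, and $A\ne\emptyset$.** Then $\emptyset\ne A_{t/2}\subseteq A$. Thus $0\le g(w)-\phi_w(v)\le y_{va}(w)$ for $a\in A_{t/2}$.
- **Its next reset is $t$, and $A=\emptyset$.** Then $A_t\ne\emptyset$. Thus $|g(w)-\phi_w(v)|=\phi_w(v)\le y_{va}(w)$ for $a\in A_t$.

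So $|g(w)-\phi_w(v)|$ is at most the norm of $Y_v(w)$ on its next group, if there is one, and $Y_v(w')$ vanishes on that group. The same holds with $w$ and $w'$ exchanged. The three groups involved are disjoint, which proves (B.13).

Apply Lemma A.5 for each value of $\omega$. We obtain a Rademacher vector $\xi$, independent of $\omega$, such that the law of $(w,\omega)$ is unchanged and

$$\mathbb E\langle\sigma,\phi_w\rangle\le\sqrt6\,\mathbb E\sum_t\sum_{e\in E_t}\xi_ey_e.\tag{B.14}$$

Here $E_t$ collects, over all $v$, the indices attached at level $t$. It is determined by $(\tilde B_s)_{s\le t}$. Summing (B.10) over $v$ gives

$$\mathcal V:=\mathbb E\sum_t\sum_{e\in E_t}(y_e+ty_e^2)\le CqL^4\bar\Sigma.\tag{B.15}$$

*Step 7. Bound the linear process.* Reveal $\omega$ first. Then, level by level, reveal $\tilde B_t$ followed by the signs indexed by $E_t$ in a fixed order. No sign is revealed twice. Let $m_e$ be the conditional mean of $\xi_e$ just before it is revealed.

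Condition on $\omega$ and $(\tilde B_s)_{s\le t}$. Apply the chain rule to the relative entropy of $\xi$ from the uniform law, taking the indices of $E_1,\dots,E_t$ first, in their order of revelation. Keep only the terms from $E_t$. Pinsker's inequality gives

$$\mathbb E\sum_{e\in E_t}m_e^2\le2\,\mathsf I\big(\xi;(\tilde B_s)_{s\le t}\mid\omega\big)\le2\sum_{s\le t}\mathsf H(\tilde B_s\mid\omega).$$

By (B.12), $\mathbb E\sum_tt^{-1}\sum_{e\in E_t}m_e^2\le CD$. Cauchy–Schwarz then yields

$$\mathbb E\sum_t\sum_{e\in E_t}m_ey_e\le C\sqrt{D\mathcal V}.\tag{B.16}$$

For $e=(v,\mathfrak s,a)$, write $c_e=c_{va}$. For fixed $j\in\mathcal J$ and $\lambda>0$, put

$$X_j=\sum_t\sum_{e\in E_t}\Big(\lambda(\xi_e-m_e)c_e(j)-\frac{\lambda^2}2c_e(j)^2\Big).$$

Each index is known before its sign is revealed. Successive applications of Hoeffding's lemma therefore give $\mathbb Ee^{X_j}\le1$. By Jensen's inequality and $w\le e^D\pi$,

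$$\mathbb E\sum_jw(j)X_j\le\log\mathbb E\sum_jw(j)e^{X_j}\le D.$$

Using $c_e^2\le c_e$ and optimizing over $\lambda$, we get

$$\mathbb E\sum_t\sum_{e\in E_t}(\xi_e-m_e)y_e\le\sqrt{2D\mathcal V}.$$

Together with (B.14)–(B.16), this proves (B.2). ∎

### B.3 Proof of Lemma 4.3

*Proof outline.* We minimize a potential whose minimizers are best responses, and then factor a difference of $r$th powers.

*Step 1. Construct the labeling of $T$.* Write $Q(\cdot)$ for the integral of $c$ against a signed measure on $(T\times[q])^r$. Fix $S$ and an optimal assignment on it. Let $\nu$ be the uniform measure on the resulting $k$ pairs (variable, label).

For $\chi:T\to[q]$, let $\rho_\chi$ be the uniform measure on the pairs $(v,\chi(v))$. Choose $\chi$ minimizing

$$\Phi(\chi)=\sum_{i=0}^{r-1}\frac{\theta^i}{i+1}\,Q\big(\rho_\chi^{\otimes(i+1)}\otimes\nu^{\otimes(r-1-i)}\big).$$

Put $\rho=\rho_\chi$ and

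$$Z=\sum_{i=0}^{r-1}\theta^i\le r,\qquad w=\frac1Z\sum_{i=0}^{r-1}\theta^i\rho^{\otimes i}\otimes\nu^{\otimes(r-1-i)}.$$

For $j\in(T\times[q])^{r-1}$, let $c_{va}(j)=c((v,a),j)$.

The cost is symmetric and vanishes on repeated variables. Changing $\chi(v)$ to $a$ therefore changes $\Phi$ by exactly

$$\frac Zn\big(y_{va}(w)-y_{v\chi(v)}(w)\big).$$

Minimality implies $y_{v\chi(v)}(w)=\phi_w(v)$ for every $v\in T$. Hence

$$Q(\rho\otimes w)=\mathcal L_T(\phi_w),\qquad Q(\nu\otimes w)\ge\mathcal L_S(\phi_w).$$

*Step 2. Cancel the cross terms.* Symmetry of $c$ and telescoping give

$$\begin{aligned}
\theta^r\mathrm{val}(T)-\mathrm{val}(S)
&\le\theta^rQ(\rho^{\otimes r})-Q(\nu^{\otimes r})\\
&=Z\,Q\big((\theta\rho-\nu)\otimes w\big)\\
&\le Z\big(\theta\mathcal L_T(\phi_w)-\mathcal L_S(\phi_w)\big).
\end{aligned}$$

*Step 3. Identify the class.* Let $\mathcal J$ consist of $(T\times[q])^{r-1}$ and one extra point $j_0$, at which every $c_{va}$ vanishes. Let $\pi$ give mass $1/2$ to $j_0$ and spread the rest uniformly.

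All atoms of $\rho$ and $\nu$ are at most $2/n$. Thus $w\le2(2q)^{r-1}\pi\le e^{rL}\pi$. The point mass at $j_0$ satisfies the same bound and gives the zero function. Take $\mathcal H$ to consist of zero and the functions $\phi_w$ obtained from all $k$-subsets $S$. ∎

### B.4 Proof of Theorem 4.4

*Step 1. Compare two consecutive sample sizes.* Under (2.1), put $\gamma=\eta/(4r)$ and $\theta=1-4\gamma$. Then $\theta^r\ge1-\eta$. Since $\Sigma(h)\le2k\mathcal L_T(h)$,

$$k\big(\theta\mathcal L_T(h)-\mathcal L_S(h)\big)\le\Delta_S(h)-2\gamma\Sigma(h).$$

Lemma 4.3 and Theorems 4.1 and 4.2 give, with probability at least $1-e^{-x}$,

$$(1-\eta)\mathrm{val}(T)-\mathrm{val}(S)\le\frac rkG_{2\gamma}(S)\le\frac{Cr^2(\kappa(\eta)+x)}{\eta k}.\tag{B.17}$$

*Step 2. Double the sample.* Order $V$ uniformly at random. Let $S_i$ consist of the first $\min\{2^ik,|V|\}$ elements, so that $S_0$ has the law of $S$. Given $S_{i+1}$, the set $S_i$ is uniform among its subsets of that size.

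For every $i$ with $S_i\ne V$, apply (B.17) conditionally, with

$$\eta_i=2^{-i/2}\eta/4,\qquad x_i=x+i+1.$$

These choices satisfy $\sum_i\eta_i\le\eta$, $\sum_ie^{-x_i}\le e^{-x}$, and $\kappa(\eta_i)\le C(i+1)^2\kappa(\eta)$. Also $\kappa(\eta)\ge1$. Outside an event of probability at most $e^{-x}$, iteration gives

$$\mathrm{val}(S_0)\ge(1-\eta)\mathrm{val}(V)-\frac{Cr^2(\kappa(\eta)+x)}{\eta k}\sum_{i\ge0}(i+1)^22^{-i/2}.$$

This proves (4.1).

*Step 3. Prove the other direction.* Fix an optimal assignment on $V$. Draw $k$ variables independently and uniformly, and complete their set of distinct values uniformly to a $k$-set $S$. This set is uniform.

Form $m=\lfloor k/r\rfloor\ge k/(2r)$ disjoint $r$-tuples of draws, and let $N$ be the sum of their costs. It is a sum of independent $[0,1]$-valued variables, with mean $m\,\mathrm{val}(V)$.

Given $S$, a tuple has distinct entries with probability

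$$\prod_{i<r}(1-i/|V|)\ge\prod_{i<r}(1-i/k).$$

On that event it is uniform among the tuples of distinct elements of $S$. Hence $\mathbb E[N\mid S]\ge m\,\mathrm{val}(S)$. By Jensen's inequality, $\mathbb Ee^{\lambda m\,\mathrm{val}(S)}\le\mathbb Ee^{\lambda N}$ for $\lambda\ge0$. Lemma A.2 gives (4.2).

*Step 4. Optimize.* Put $b=Cr^2(rqL^5+x)/k$, with $C$ as in (4.1). If $\mathrm{val}(V)>b$, take $\eta=\sqrt{b/\mathrm{val}(V)}$. Then

$$\mathrm{val}(V)-\mathrm{val}(S)\le2\sqrt{b\,\mathrm{val}(V)},$$

and so $\sqrt{\mathrm{val}(V)}-\sqrt{\mathrm{val}(S)}\le2\sqrt b$. The latter is automatic if $\mathrm{val}(V)\le b$. Combining it with (4.2) proves (4.3). ∎

### B.5 Proofs for Section 5

**Proof of Corollary 5.1.** For (a), use (4.1) with $\eta=\varepsilon/2$, together with (4.2). Take $x=\log(2/\delta)$ and recall that $\mathrm{val}\le1$.

For (b), define the cost of distinct vertices $v,v'$ with labels $a,a'$ to be $1-\mathbf 1\{vv'\text{ is an edge},\ a\ne a'\}$. Then

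$$\mathrm{val}(S)=1-\frac1{|S|}-\frac{2\,\mathrm{maxcut}(G[S])}{|S|^2},$$

and (a) applies with $q=r=2$.

For (c), first consider a symmetric zero-diagonal matrix $(W_{vv'})$. Use labels $(s,t)\in\{0,1\}^2$ and, for $v\ne v'$, the two costs

$$\tfrac12\mp\tfrac14W_{vv'}(st'+s't).$$

Their values on $S$ are

$$\frac12\Big(1-\frac1{|S|}\Big)-\frac1{2|S|^2}\max_{A,B\subseteq S}\Big(\pm\sum_{A\times B}W_{vv'}\Big).$$

Part (a) with $q=4$ therefore compares the cut norm of a matrix with that of a random principal submatrix. Apply this conditionally to $W_n$, whose random $k\times k$ principal submatrix has the law of $W_k$. Finally let $n\to\infty$, using the convergence $\|W_n\|_\square\to\|W\|_\square$ in probability from [12]. ∎

**Proof of Corollary 5.2.** For (a), take $\eta=1/2$ in (4.1). For (b), compare $\sqrt{\mathrm{val}(S)}$ with $(\sqrt{\varepsilon_1}+\sqrt{\varepsilon_2})/2$ and apply (4.3). ∎

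**Proof of Proposition 5.3.** Consider a complete tripartite graph with part proportions $p,(1-p)/2,(1-p)/2$, where $p=\sin^2\vartheta$ and $0\le\vartheta\le\pi/6$.

The cost of a 2-coloring is affine in the fraction of each part receiving the first color. Some optimum is therefore constant on each part. It follows that

$$\mathrm{val}(V)=p(1-p),\qquad \sqrt{\mathrm{val}(V)}=\tfrac12\sin2\vartheta.$$

The last expression has derivative at least $1/2$ in $\vartheta$. We can thus choose rational proportions, one for each case of the testing problem, with

$$|\vartheta-\vartheta'|\le3(\sqrt{\varepsilon_2}-\sqrt{\varepsilon_1}).$$

As the graphs grow, the parts of the $k$ sampled vertices become independent. The two laws of a single part have Hellinger affinity $\cos(\vartheta-\vartheta')$. The limiting total variation distance between the samples is therefore at most

$$\sqrt{1-\cos^{2k}(\vartheta-\vartheta')}\le\sqrt k\,|\vartheta-\vartheta'|.$$

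A successful test requires this distance to be at least $1/3$, which gives the stated bound.

The same graphs have $\mathrm{maxcut}(G)/|V|^2=(1-p^2)/4$. Taking $p,p'\in[1/8,1/4]$ at distance a sufficiently large constant multiple of $\varepsilon$ proves the estimation lower bound. ∎

## Appendix C. More Detailed Comparisons to Existing Works

**Concentration.** Theorem 4.1 adapts the swap-walk and characteristic-curve argument of [1]. Compensating for the variance inside a supremum appears, for independent variables, in Klein and Rio [16]. Related concentration for offset processes appears in [17]. Pooled samples are also used to handle data-dependent classes in [18]. The main new ingredients here are Lemma 4.3 and Theorem 4.2.

**Sampling CSPs.** Extending a sampled assignment greedily goes back at least to [2] and is central to [5]. The usual route to (1.1) describes an assignment by about $\varepsilon^{-2}$ bits, then pays another factor $\varepsilon^{-2}$ in a union bound. Lemma 4.3 avoids that enumeration. The container arguments of [8, 9] also enumerate short descriptions. Logarithmic dependence on the alphabet was known for additive estimation, with a larger polynomial dependence on $1/\varepsilon$ [22].

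**Local complexity.** Approximating $w$ by independent draws is Maurey's empirical method. Variance-sensitive bounds of a similar shape, with logarithmic losses, appear in [19]. Chaining with mutual information is developed in [20]. The telescoping in (B.4) is related to correlation rounding [21].

**Limitations and future work.** We do not claim that the dependence on $q$ and $r$ is optimal. The results concern the number of sampled variables, so they leave open the adaptive edge-query complexity. Global cardinality constraints, such as the one in minimum bisection, are not covered.
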